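\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Tradeoff Between Average Case and Worst Case Delay in Power Aware Scheduling with Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a rateless wireless link with an i.i.d. channel of known distribution and an average power constraint. Wei and Neely gave a scheduler whose delay is near optimal when packet lengths are i.i.d. We ask how far that guarantee extends to arbitrary lengths. Call a pair $(\rho,c)$ achievable if one online scheduler meets the power constraint and has expected delay within a factor $\rho$ of optimal for i.i.d. lengths, and within a factor $c\geq\rho$ of the offline optimum for every fixed length sequence, up to an arbitrarily small additive delay per packet in the long run. We characterize the pairs achievable on all links exactly, through an elementary recursion. For $c\geq1.45$ the condition is $c\geq1+(\sqrt{\rho}-\sqrt{\rho-1})^2$, and the smallest possible $c$ lies between $1.377$ and $1.39$. The scheduler of Wei and Neely attains the endpoint $(1,2)$, so its worst case ratio over all links cannot be improved without a loss on i.i.d. traffic. The lower bound holds on links that obey Shannon's formula at low signal to noise ratio.
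\end{abstract}

\section{Introduction}
Consider a transmitter that sends packets one after another over a fading channel with a rateless code. In every slot it picks a power level before seeing the channel, and a packet is done once the receiver has collected enough mutual information. Wei and Neely \cite{WN} give an online algorithm that minimizes average service delay on this link, to within $\mathcal{O}(1/V)$ for a parameter $V$, under an average power constraint. Their algorithm uses no statistics of the packet lengths, and its power guarantee holds on every sample path. Its delay guarantee, however, is proved only for i.i.d. lengths.

Our goal is to find how much of the delay guarantee can be kept when the lengths may be arbitrary. Two features make this delicate: (i) The energy budget grows with elapsed time, which is the quantity being minimized. (ii) A scheduler that is optimal on i.i.d. traffic must spend its budget even on a very small speedup, and then has nothing saved if later packets could use the energy much better.

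The analysis in \cite{WN} belongs to the renewal optimization framework of \cite{renewal}. Later work obtains optimal convergence times for i.i.d. tasks \cite{fast} and optimal adaptation times for tasks that are i.i.d. within blocks \cite{adaptive}. Work in \cite{universal} allows arbitrary inputs and compares against a policy with finite lookahead. The benchmarks in \cite{adaptive} and \cite{universal} optimize each block separately, whereas ours may save energy in one traffic regime and spend it in another. Work in \cite{JZ} gives an approximation scheme for the stochastic knapsack problem that arises within a single frame. Works in \cite{YU} and \cite{Vaze} minimize completion time under exogenous energy arrivals, offline and online respectively.

Simultaneous guarantees for stochastic and adversarial inputs are studied in online allocation. Work in \cite{BLM} attains the best guarantee for both with one algorithm, and works in \cite{BCCF} and \cite{CSM} give simultaneous guarantees for replenishable budgets. Closest in spirit is \cite{MOZ}, which shows that in budgeted allocation, near optimality on stochastic inputs excludes the best adversarial ratio; see also \cite{EKM}. These works maximize reward over a given sequence of rounds. In our problem the objective is time, and time also supplies the budget.

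This paper makes three contributions. Throughout, $\rho$ is the ratio for i.i.d. lengths and $c\geq\rho$ is the ratio for arbitrary fixed lengths. Both are asymptotic ratios of expected delay, taken in the worst case over links. First, we give a condition on $(\rho,c)$ and a scheduler that attains every pair satisfying it (Theorem \ref{thm_ach}). Second, whenever the condition fails we construct a link on which no scheduler attains the pair (Theorem \ref{thm_conv}). Third, we show that for $c\geq1.45$ the condition is
\begin{equation}\label{curve}
c\geq1+\big(\sqrt{\rho}-\sqrt{\rho-1}\big)^2,
\end{equation}
that the least possible $c$ is in $(1.377,1.39]$, and that the algorithm of \cite{WN} attains the extreme point $(1,2)$ (Theorems \ref{thm_curve} and \ref{thm_WN}). Thus a loss of $\epsilon$ on i.i.d. traffic lowers the worst case ratio by about $2\sqrt{\epsilon}$ and by no more. A loss of $1\%$ gives $c<1.82$, and a loss of $12.5\%$ gives $c=1.5$.

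\section{Problem Formulation}
We use the link model of \cite{WN}. Packet $f\in\{0,1,\ldots\}$ has a length $L[f]$ in a finite set $\mathcal{L}$ of positive integers. In slot $t$ the source picks a power $P(t)$ from a finite set $\mathcal{P}$ with least element $P_1$. The receiver gains $K(\alpha(t),P(t))$ data units, where $K$ is positive, integer valued and nondecreasing in both arguments. Frame $f$ lasts until $L[f]$ units have accumulated, and its duration is $T[f]$. The average power budget is $\beta$, with $0<P_1<\beta$.

\begin{assumption}
The gains $\alpha(t)$ are i.i.d. with a known distribution $\phi$ on a finite set, and are independent of the lengths. A scheduler may be randomized. It learns $\alpha(t)$ after slot $t$ and $L[f]$ when frame $f$ starts. It knows neither the later lengths nor the number of packets.
\end{assumption}

Define the normalized energy of frame $f$ by
\[X[f]=\sum_{t\in\text{frame }f}\frac{P(t)-P_1}{\beta-P_1}\geq0.\]
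The sum of $P(t)-\beta$ over the frame is $(\beta-P_1)(X[f]-T[f])$. So the power constraint says that total normalized energy should not exceed total time. Let $B$ be a constant of the link that bounds every $T[f]$ and $X[f]$.

A \emph{frame policy} is a possibly randomized rule for choosing powers from the feedback within one frame. Let $\Pi(L)$ be the set of pairs $(d,e)$ of expected time and expected normalized energy of frame policies for length $L$. There are finitely many deterministic frame policies, so $\Pi(L)$ is a convex polygon. It meets the axis $e=0$, because the source can always use $P_1$. For a fixed length sequence, the expected pair of frame $f$ under any scheduler lies in $\Pi(L[f])$.

For a distribution $\nu$ on $\mathcal{L}$, let $\Pi(\nu)=\sum_L\nu(L)\Pi(L)$. Write $\Gamma(\cdot)=\Pi(\cdot)+\mathbb{R}_+^2$. Inequalities between pairs are entrywise. The optimal delay for i.i.d. lengths is attained by a stationary policy \cite{WN,renewal} and equals
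\begin{align}
\theta^*(\nu)&=\min\{d:(d,e)\in\Pi(\nu),~e\leq d\}\nonumber\\
&=\min_{(d,e)\in\Gamma(\nu)}\max\{d,e\}.\label{theta}
\end{align}
The second equality holds because the segment from a point of $\Pi(\nu)$ with $e>d$ to a point of $\Pi(\nu)$ on the axis crosses the diagonal at height at most $e$. It implies $|\theta^*(\nu)-\theta^*(\nu')|\leq B\|\nu-\nu'\|_1$.

Call a sequence $(d_f,e_f)_{f<F}$ \emph{feasible} if $\sum_{f<k}e_f\leq\sum_{f<k}d_f$ for all $k\leq F$. For a fixed length sequence, let $\OPT_F$ be the least total time $\sum_{f<F}d_f$ of a feasible sequence with $(d_f,e_f)\in\Gamma(L[f])$. Replacing $\Gamma$ by $\Pi$ changes this value by at most $B$ (see Section \ref{sec_guard}). So, up to $B$, it is the best expected delay of a source that knows all lengths in advance and meets the power constraint in expectation after every packet.

Let $1\leq\rho\leq c$. The pair $(\rho,c)$ is \emph{achievable} on a link if for every $\eta>0$ there are a scheduler and a constant $C$ such that, for all $F\geq1$,
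\begin{align}
\sum_{f<F}(X[f]-T[f])&\leq C,\label{reqP}\\
\mathbb{E}\sum_{f<F}T[f]&\leq\rho\,\theta^*(\nu)F+\eta F+C,\label{reqS}\\
\mathbb{E}\sum_{f<F}T[f]&\leq c\,\OPT_F+\eta F+C.\label{reqA}
\end{align}
Here \eqref{reqP} is required on every sample path, \eqref{reqS} for i.i.d. lengths with any distribution $\nu$, and \eqref{reqA} for every fixed length sequence. The slack $\eta$ plays the role of the $\mathcal{O}(1/V)$ gap in \cite{WN}. Constraint \eqref{reqP} is the conclusion of Lemma 1 of \cite{WN}. It is counted from the first slot, so unspent energy may be used at any later time. We place no limit on computation.

\section{An Online Algorithm}
This section states the condition on $(\rho,c)$, turns it into a planner for expected values, and builds a scheduler around the planner.

\subsection{Chains}
A \emph{chain} is a list $1<r_1\leq\cdots\leq r_n$ of real numbers, with $n\geq0$. Put $s_i=1/(r_i-1)$, $c_1=\rho$, and $c_i=c$ for $i\geq2$. Starting from $m_0=1$ and $b_0=z_0=0$, define
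\begin{align}
m_i&=r_im_{i-1},\nonumber\\
b_i&=\max\{b_{i-1},~m_i-c_im_{i-1}\},\label{rec}\\
z_i&=z_{i-1}+s_i(b_i-b_{i-1}).\nonumber
\end{align}
The condition that decides achievability is
\begin{equation}\label{star}
z_n\leq(c-1)m_n\quad\text{for every chain}.
\end{equation}

To interpret it, suppose work arrives in phases, with $m_i$ units in total by the end of phase $i$. A unit of phase $i$ can be \emph{served}, using one unit of time, or \emph{bought}, using $s_i$ units of energy. An offline source can finish phase $i$ by time $m_{i-1}$, since $s_i(m_i-m_{i-1})=m_{i-1}$. To stay within a factor $c_i$ of this in every phase, an online source must have bought at least $b_i$ units, and buying as late as possible costs $z_i$. Condition \eqref{star} leaves enough reserve for a last phase that needs almost only energy. Acting only when the target ratio forces it is the threat based principle of \cite{EFKT}.

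\subsection{A planner for expected values}\label{sec_planner}
A \emph{profile} is a set of the form
\[(a_0,0)+\sum_{j=1}^J\big[(a_j,0),(0,p_ja_j)\big]+\mathbb{R}_+^2,\]
where brackets denote line segments, $J\geq0$, all $a_j>0$, and $p_1\geq\cdots\geq p_J>0$. Each $\Gamma(L)$ and $\Gamma(\nu)$ is a profile, whose segments are translates of the edges of its lower left boundary. We view a profile as a list of \emph{pieces}. Piece $0$ has $a_0$ units of work that must be served. Piece $j\geq1$ has $a_j$ units, any part of which can be bought at price $p_j$.

The planner receives profiles one at a time and must output a point of each. It keeps a finite collection of \emph{accounts}, initially empty. An account consists of a weight $x>0$ and a chain $(r_1,\ldots,r_n)$. Its \emph{mass} is $xm_n$, its \emph{time} is $x(m_n-b_n)$, and its \emph{energy} is $xz_n$. Its \emph{rank} is $r_n$, or $1$ if the chain is empty. An account may be split into two with the same chain by dividing its weight.

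For piece $0$, the planner opens an account with weight $a_0$ and the empty chain. It then takes the other pieces in order. For a piece with $a$ units and price $p$, it sets $r=1+1/p$ and does the following.
\begin{itemize}
\item While $a>0$ and some account has rank below $r$, select an account of least rank. Split it if necessary so that the selected part has mass $m$ equal to the smaller of its original mass and $a/(r-1)$. Append $r$ to the chain of that part, and subtract $(r-1)m$ from $a$.
\item If $a>0$ remains, open an account with weight $a/r$ and chain $(r)$.
\end{itemize}
The loop ends, since each pass exhausts $a$ or removes an account of rank below $r$. The output for the profile is the resulting increase in the total time and total energy of all accounts.

This output lies in the profile. Indeed, appending a term $r_i=r$ assigns $x(m_i-m_{i-1})$ units of the piece to an account. Of these, $x(b_i-b_{i-1})$ are bought at price $s_i=p$ and the rest are served, which is possible because \eqref{rec} gives $0\leq b_i-b_{i-1}\leq m_i-m_{i-1}$. Likewise, a new account with chain $(r)$ takes $xm_1$ units and buys $xb_1\leq xm_1$ of them.

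For i.i.d. traffic we give the planner many packets at once, through the truncated set
\[\Gamma^+(\nu)=\Gamma(\nu)\cap\{(d,e):d\geq\theta^*(\nu)\}.\]
By \eqref{theta}, this is a profile with $a_0=\theta^*(\nu)$, and it contains every point of $\Gamma(\nu)$ with $e\leq d$.

\subsection{Proposed scheduler}\label{sec_sched}
Fix $\gamma\in(0,1)$ and an integer $N\geq2/\gamma$. The scheduler gives each packet a \emph{nominal point} $(d_f,e_f)\in\Pi(L[f])$ that depends only on $L[0],\ldots,L[f]$. As in \cite{BS}, it treats the input as stochastic until a test fails.
\begin{enumerate}
\item The first $N$ packets get the point of constant power $P_1$. Let $\hat\nu$ be their empirical length distribution. Let $(\hat d,\hat e)$ be the output of a fresh planner on $\Gamma^+(\hat\nu)$. Choose points $(d^L,e^L)\in\Pi(L)$ for all $L\in\mathcal{L}$ with
\[(\bar d,\bar e)\triangleq\sum_L\hat\nu(L)(d^L,e^L)\leq(\hat d,\hat e).\]
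\item Let $u_k$ be the vector of length counts of the first $k$ packets after stage 1. As long as $\|u_k-k\hat\nu\|_1\leq\gamma(k+N)$, the $k$th such packet gets the point $(d^L,e^L)$ of its length $L$. The test always passes for $k=1$.
\item Suppose the test first fails after $k$ packets were handled in stage 2. Start a planner on $k\Gamma^+(\hat\nu)$. For the current and every later packet, give the planner $\Gamma(L[f])$, and take a nominal point in $\Pi(L[f])$ that is at most the planner's output.
\end{enumerate}
Nominal points are executed with a \emph{guard}. If $\sum_{g<f}(X[g]-T[g])>0$, frame $f$ uses $P_1$ throughout. Otherwise it uses a frame policy with expected pair $(d_f,e_f)$.

\section{Performance Analysis}
We first reduce the random system to its nominal points. We then compare the planner with every feasible sequence, and finally combine the two steps.

\subsection{Average power constraint via the guard}\label{sec_guard}
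Define the \emph{span} of a sequence $(d_f,e_f)_{f<F}$ by
\[W=\max_{0\leq k\leq F}\Big(\sum_{f<k}e_f+\sum_{k\leq f<F}d_f\Big).\]
It is monotone in all entries, and it equals the total time if the sequence is feasible. The next proof looks at the last time the budget is exhausted, a device also used in \cite{BCCF}.

\begin{lemma}\label{lem_guard}
Fix the lengths and points $(d_f,e_f)\in\Pi(L[f])$, $f<F$, with span $W$.
\begin{enumerate}
\item[(a)] Some feasible sequence of points in the sets $\Pi(L[f])$ has total time at most $W+B$.
\item[(b)] Executing the given points with the guard satisfies \eqref{reqP} with $C=B$, and $\mathbb{E}\sum_{f<F}T[f]\leq W+3B\sqrt F$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Scan the points in order, and replace a point by that of constant power $P_1$ whenever keeping it would break feasibility. If none is replaced, the total time is at most $W$. Otherwise let $k$ be the last index replaced. The time used before $k$ is less than $\sum_{f\leq k}e_f$, so the total is at most $\sum_{f\leq k}e_f+B+\sum_{f>k}d_f\leq W+B$.

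(b) The sum in \eqref{reqP} decreases in any frame that starts with it positive, and it never rises by more than $B$ in a frame. This proves \eqref{reqP}.

Give each frame its own independent gain sequence and random seed, which does not change the law of the system. Let $(\tilde d_f,\tilde e_f)$ be the outcome that the nominal frame policy would have in frame $f$, and let $\tilde W$ be the span of these outcomes. If $k<F$ is the last frame in which the guard acts, then $\sum_{f<k}T[f]<\sum_{f<k}X[f]\leq\sum_{f<k}\tilde e_f$. Hence $\sum_{f<F}T[f]\leq\tilde W+B$, and this also holds if the guard never acts. Now
\[\tilde W=\sum_{f<F}\tilde d_f+\max_k\sum_{f<k}(\tilde e_f-\tilde d_f).\]
The terms $\tilde e_f-\tilde d_f$ are independent, with means $e_f-d_f$ and variances at most $B^2$. Doob's $L^2$ maximal inequality gives $\mathbb{E}\tilde W\leq W+2B\sqrt F$.
\end{IEEEproof}

Applying part (a) to points of $\Pi(L[f])$ lying below an optimal sequence shows that using $\Pi$ in the definition of $\OPT_F$ adds at most $B$.

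\subsection{Key inequality for the planner}
\begin{lemma}\label{lem_account}
If \eqref{star} holds, every chain with $n\geq1$ satisfies
\[z_n\leq m_n-b_n\leq c_nm_{n-1}.\]
\end{lemma}
\begin{IEEEproof}
The right inequality follows from \eqref{rec}. We prove the left one by induction, starting from $z_0\leq m_0-b_0$. If $b_n=b_{n-1}$, then $z_n=z_{n-1}$ and it is inherited. Otherwise $m_n-b_n=c_nm_{n-1}$, and
\[z_n\leq z_{n-1}+s_n(m_n-m_{n-1})=z_{n-1}+m_{n-1}\leq c_nm_{n-1}.\]
The last step uses $z_0=0$ if $n=1$, and \eqref{star} if $n\geq2$.
\end{IEEEproof}

So each account has energy at most its time, and time at most $c$ times its mass divided by its rank. The next lemma shows that these quotients add up to a lower bound on the offline time, for any order of the profiles.

\begin{lemma}\label{lem_planner}
Suppose \eqref{star} holds. For any finite list of profiles, the planner's outputs form a feasible sequence. Its total time is at most $c$ times that of any feasible sequence of points from the same profiles.
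\end{lemma}
\begin{IEEEproof}
Feasibility follows from Lemma \ref{lem_account} by summing over accounts.

Fix a feasible comparison sequence. Each of its points is at least some point on the lower left boundary of its profile. At such a boundary point, the first pieces are fully served, at most one is divided, and the remaining ones are fully bought. Discard any excess energy and charge any excess time to piece $0$. Let $(D,E)$ be the running totals of the comparison sequence, counted piece by piece. Within a profile, $D-E$ first rises and then falls. Therefore $D\geq E$ after every piece.

We claim that after every piece, for all $\mu\in[0,1]$,
\begin{equation}\label{key}
\mu D+(1-\mu)E\geq G(\mu),
\end{equation}
where
\[G(\mu)\triangleq\sum_{\text{accounts}}\text{mass}\cdot\min\{\mu,1/\text{rank}\}.\]
Both sides start at zero. Piece $0$ raises $G(\mu)$ by $\mu a_0$ and the left side by at least as much.

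Consider a piece with $a$ units, price $p$ and $r=1+1/p$. It raises the left side by at least $a\min\{\mu,(1-\mu)p\}$. This equals $\mu a$ for $\mu\leq1/r$ and $(1-\mu)pa$ otherwise. Let $\bar r=r$ if the planner opens an account in the second step for this piece. If it does not, let $\bar r$ be the former rank of the last account extended. Every extended account had rank at most $\bar r$, and afterwards every account has rank at least $\bar r$. There are three cases.
\begin{enumerate}
\item $\mu\leq1/r$. All accounts involved have rank at most $r$, and their total mass grows by $a$. So $G(\mu)$ grows by $\mu a$.
\item $1/r<\mu\leq1/\bar r$. Then the whole piece went to extending accounts, whose former masses sum to $a/(r-1)=pa$. An account of former mass $m$ contributed $\mu m$ and now contributes $rm/r=m$. So $G(\mu)$ grows by $(1-\mu)pa$.
\item $\mu>1/\bar r$. Now $G(\mu)=G(1/\bar r)$. The left side of \eqref{key} is nondecreasing in $\mu$ because $D\geq E$, and the first two cases give \eqref{key} at $1/\bar r$.
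\end{enumerate}
This proves \eqref{key}. By Lemma \ref{lem_account} and $\rho\leq c$, the planner's total time is at most $cG(1)\leq cD$.
\end{IEEEproof}

\begin{lemma}\label{lem_batch}
Suppose \eqref{star} holds and $k>0$. A fresh planner given $k\Gamma^+(\hat\nu)$ outputs $k(\hat d,\hat e)$, and $\hat e\leq\hat d\leq\rho\,\theta^*(\hat\nu)$.
\end{lemma}
\begin{IEEEproof}
Scaling the profile scales all weights, so take $k=1$. By \eqref{theta}, the profile contains $(a_0,a_0)$, where $a_0=\theta^*(\hat\nu)$. Hence $\sum_jp_ja_j\leq a_0$. Piece $j$ extends accounts of total mass $p_ja_j$, so the account of rank $1$ suffices for all pieces. At the end, every chain has at most one term and the weights sum to $a_0$. By Lemma \ref{lem_account}, each account has energy at most its time, and time at most $\rho$ times its weight.
\end{IEEEproof}

\subsection{Delay guarantees}
\begin{theorem}\label{thm_ach}
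If $1\leq\rho\leq c$ and \eqref{star} holds, then $(\rho,c)$ is achievable on every link.
\end{theorem}
\begin{IEEEproof}
Use the scheduler of Section \ref{sec_sched}. Lemma \ref{lem_guard}(b) gives \eqref{reqP}. The first $N$ packets take at most $NB$ slots, so assume $F>N$.

Let $k\geq1$ of the first $F$ packets belong to stage 2, and put $\Delta=\gamma BF$. Let $U$ be the planner's total time on $k\Gamma^+(\hat\nu)$ followed by the profiles of the stage 3 packets among the first $F$, if there are any. We claim that the nominal points have span
\begin{equation}\label{spanbound}
W\leq U+NB+3\Delta.
\end{equation}
For $j\leq k$, the test implies that the first $j$ nominal points of stage 2 sum to within $\Delta$ of $j(\bar d,\bar e)$ in each entry. Consider the position of the cut in the definition of $W$. A cut in stage 1 gives at most $NB+U+\Delta$, since stage 1 uses no normalized energy. For a cut after $j$ packets of stage 2, the first two stages contribute at most $j\bar e+(k-j)\bar d+3\Delta\leq k\hat d+3\Delta$, so the total is at most $U+3\Delta$. A cut in stage 3 gives at most $U+\Delta$, since the planner's outputs are feasible. This proves \eqref{spanbound}.

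\emph{Arbitrary lengths.} Take a sequence attaining $\OPT_F$, and let $(D,E)$ be its totals over the first $N+k$ packets. Then $D\geq E$, and $(D,E)$ is at least some point of $\sum_Lu_k(L)\Pi(L)$. By the test, $(D+\Delta,E+\Delta)$ lies in $k\Gamma(\hat\nu)$, and hence in $k\Gamma^+(\hat\nu)$. This point, followed by the remaining optimal points, is a feasible sequence for the planner's input. Lemma \ref{lem_planner} gives $U\leq c(\OPT_F+\Delta)$. By \eqref{spanbound} and Lemma \ref{lem_guard}(b),
\[\mathbb{E}\sum_{f<F}T[f]\leq c\,\OPT_F+(c+3)\Delta+NB+3B\sqrt F.\]

\emph{I.i.d. lengths.} Consider the event that $\|\hat\nu-\nu\|_1\leq\gamma/2$ and $\|u_j-j\nu\|_1\leq\gamma(j+N)/2$ for all $j\geq1$. By Hoeffding's inequality and a union bound, it fails with probability at most
\[2|\mathcal{L}|\sum_{j\geq0}\exp\left(-\frac{\gamma^2(j+N)}{2|\mathcal{L}|^2}\right).\]
Choose $N$, independently of $\nu$, so that this is at most $\gamma$. On the event, stage 2 never ends, and Lemma \ref{lem_batch} gives $U=k\hat d\leq\rho(\theta^*(\nu)+\gamma B)F$. Off the event, $W\leq BF$. Applying Lemma \ref{lem_guard}(b) conditionally on the lengths gives
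\[\mathbb{E}\sum_{f<F}T[f]\leq\rho\,\theta^*(\nu)F+(\rho+4)\Delta+NB+3B\sqrt F.\]

Finally, take $\gamma$ with $(c+4)\gamma B\leq\eta/2$, and use $3B\sqrt F\leq\eta F/2+9B^2/(2\eta)$. This yields \eqref{reqS} and \eqref{reqA}.
\end{IEEEproof}

\section{A Matching Lower Bound}
In this section we realize any chain on a single link, with the phases differing only in packet length.

\subsection{The link}\label{sec_link}
Fix a chain with $n\geq1$ terms and a large integer $M$. For $1\leq i\leq n$ define
\[g_i=\lceil s_iM^2\rceil,\quad\alpha_i=g_i\alpha_{i-1},\quad\phi(\alpha_i)=M^{-i},\]
where $\alpha_0=1$ receives the remaining probability. Let
\[\mathcal{P}=\{1,g_1,\ldots,g_n\},\quad\mathcal{L}=\{\alpha_1,\ldots,\alpha_n\},\]
and let $\beta=M+1$ and $K(\alpha,P)=\alpha P$.

This $K$ is Shannon's formula rounded up to data units of $\delta$ bits:
\begin{equation}\label{shannon}
K(\alpha,P)=\left\lceil\delta^{-1}\log_2(1+\alpha P/N_0)\right\rceil.
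\end{equation}
To see this, take $N_0\geq\max(\alpha P)^2$ and $\delta=1/(N_0\ln2)$. For the integer $x=\alpha P$, the quantity being rounded is $N_0\ln(1+x/N_0)$, which lies in $[x-1/2,x]$.

Below, constants in $\mathcal{O}(1/M)$ depend only on the chain and on $\rho,c,\eta$.

\begin{lemma}\label{lem_link}
The set $\Pi(\alpha_i)$ contains a \emph{slow} point that is at most $(M^i,0)$ and a \emph{fast} point that is at most $(M^{i-1},s_iM^i)$. Every $(d,e)\in\Pi(\alpha_i)$ satisfies
\[d+e/s_i\geq(1-\mathcal{O}(1/M))M^i.\]
\end{lemma}
\begin{IEEEproof}
At constant power $1$, the frame ends by the first slot with gain at least $\alpha_i$. At constant power $g_i$, it ends by the first slot with gain at least $\alpha_{i-1}$, and each slot uses normalized energy $(g_i-1)/M\leq s_iM$. These policies give the two points.

Under any frame policy, summing over the slots of the frame,
\[\alpha_i\leq\sum_t\big(P(t)\alpha(t)1_{\{\alpha(t)<\alpha_i\}}+\alpha_i1_{\{\alpha(t)\geq\alpha_i\}}\big).\]
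The gain $\alpha(t)$ is independent of the past and of $P(t)$, and $\mathbb{E}\sum_tP(t)=Me+d$. Taking expectations gives
\[1\leq(Me+d)\sum_{j<i}\frac{\phi(\alpha_j)\alpha_j}{\alpha_i}+d\sum_{j\geq i}\phi(\alpha_j).\]
We have $\phi(\alpha_j)\alpha_j\leq M^{-j}\alpha_j$, and this bound grows by a factor of at least $s_jM$ from $j-1$ to $j$. So the first sum is at most $(1+\mathcal{O}(1/M))/(s_iM^{i+1})$. The second is $(1+\mathcal{O}(1/M))M^{-i}$. Multiplying by $M^i$ proves the claim.
\end{IEEEproof}

\subsection{Necessity of the chain condition}
\begin{theorem}\label{thm_conv}
Suppose $1\leq\rho\leq c$ and \eqref{star} fails. For every $\eta>0$ there is a link of the form \eqref{shannon} on which no scheduler satisfies \eqref{reqP}--\eqref{reqA} for any $C$. This remains true if \eqref{reqP} is weakened to $\mathbb{E}\sum_{f<F}(X[f]-T[f])\leq\eta F+C$, and \eqref{reqS} is required only for constant length sequences.
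\end{theorem}
\begin{IEEEproof}
Take a chain with $z_n>(c-1)m_n$, which forces $n\geq1$, and append a term $r\geq r_n$. Then
\[z_{n+1}\geq z_n+\frac{(r-c)m_n-b_n}{r-1},\]
and the right side tends to $z_n+m_n>cm_n$ as $r\to\infty$. After renaming, we therefore have a chain with $n\geq2$ terms and
\begin{equation}\label{violate}
z_n>c\,m_{n-1}.
\end{equation}
Build the link of Section \ref{sec_link} for this chain, and suppose some scheduler meets the weakened requirements.

Put $w_1=m_1$ and $w_i=m_i-m_{i-1}$ for $i\geq2$. For a large number $R$, let the input consist of phases $i=1,\ldots,n$, where phase $i$ has $\lceil Rw_i/M^i\rceil$ packets of length $\alpha_i$. Divide the scheduler's expected time and normalized energy in phase $i$ by $R$. These ratios are bounded for fixed $M$, so they converge along some sequence $R\to\infty$, to limits $\tau_i$ and $\xi_i$. There are at most $Rm_n/M+n$ packets. Hence every term $\eta F+C$ contributes $\mathcal{O}(1/M)$ in the limit.

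We first show that for $1\leq i\leq n$,
\begin{equation}\label{deadline}
\tau_1+\cdots+\tau_i\leq c_im_{i-1}+\mathcal{O}(1/M).
\end{equation}
During phase 1 the scheduler behaves as it does on the constant sequence $\alpha_1$. Mix the slow point, with probability $1/r_1$, and the fast point. Since $(1-1/r_1)s_1=1/r_1$, equation \eqref{theta} shows that this sequence has $\theta^*\leq M/r_1+1$. Then \eqref{reqS} gives \eqref{deadline} for $i=1$.

For $i\geq2$, stop the input after phase $i$. Use slow points before phase $i$ and fast points within it. Up to terms independent of $R$, the slow points take time at most $Rm_{i-1}$ and no energy. The fast points take time at most $Rw_i/M$ and energy at most $Rs_iw_i=Rm_{i-1}$. So, up to such terms, the span is at most $R(m_{i-1}+w_i/M)$. Lemma \ref{lem_guard}(a) and \eqref{reqA} now give \eqref{deadline}.

Next let $y_i=\max\{w_i-\tau_i,0\}$ and $Y_i=y_1+\cdots+y_i$. The sequence $Y_i$ is nonnegative and nondecreasing, and \eqref{deadline} gives $Y_i\geq m_i-c_im_{i-1}-\mathcal{O}(1/M)$. By \eqref{rec}, $Y_i\geq b_i-\mathcal{O}(1/M)$. Lemma \ref{lem_link} and $\xi_i\geq0$ give $\xi_i\geq s_iy_i-\mathcal{O}(1/M)$. Set $s_{n+1}=0$. Since $s_i$ is nonincreasing, summation by parts yields
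\begin{align*}
\sum_i\xi_i&\geq\sum_i(s_i-s_{i+1})Y_i-\mathcal{O}(1/M)\\
&\geq\sum_i(s_i-s_{i+1})b_i-\mathcal{O}(1/M)=z_n-\mathcal{O}(1/M).
\end{align*}
On the other hand, the power constraint and \eqref{deadline} give $\sum_i\xi_i\leq cm_{n-1}+\mathcal{O}(1/M)$. For large $M$ this contradicts \eqref{violate}.
\end{IEEEproof}

\section{The Tradeoff Curve}
By Theorems \ref{thm_ach} and \ref{thm_conv}, a pair is achievable on all links if and only if it satisfies \eqref{star}. We now evaluate this condition and locate the algorithm of \cite{WN} within it.

\subsection{Evaluating the chain condition}
\begin{theorem}\label{thm_curve}
Let $1\leq\rho\leq c$.
\begin{enumerate}
\item[(a)] If $(\rho,c)$ is achievable on all links, then \eqref{curve} holds.
\item[(b)] If $c\geq1.45$ and \eqref{curve} holds, then $(\rho,c)$ is achievable on all links.
\item[(c)] There is a least value $c^*$ of $c$ among pairs achievable on all links, and $1.377<c^*\leq1.39$.
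\end{enumerate}
\end{theorem}
\begin{IEEEproof}
A chain with one term $r>\rho$ has
\[\frac{z_1}{m_1}=\frac{r-\rho}{r(r-1)}.\]
For $\rho>1$, the choice $r=\rho+\sqrt{\rho(\rho-1)}$ makes this equal to $(\sqrt\rho-\sqrt{\rho-1})^2$. For $\rho=1$, let $r\downarrow1$. This proves (a).

Appendix \ref{app} verifies \eqref{star} under the hypotheses of (b), and also for $\rho=c=1.39$.

Achievability is preserved when $\rho$ and $c$ increase, and \eqref{star} defines a closed set of pairs. So $c^*$ exists, and it remains to exclude $\rho=c=1.377$. For the chain $(1.45,\,1.55,\,1.7,\,2.25)$, recursion \eqref{rec} gives $m_4=8.5966875$ and
\[(b_1,\ldots,b_4)=(0.073,\,0.25085,\,0.7259425,\,3.33551475).\]
Hence $z_4>3.25>0.377\,m_4$, and \eqref{star} fails.
\end{IEEEproof}

The link behind part (a) has only two packet lengths, three channel gains and at most three power levels. Some restriction on $c$ in part (b) is necessary. The pair $(1.225,1.4)$ meets \eqref{curve} with equality, but the chain $(1.45,2.2)$ has $z_2>1.279$ and $0.4\,m_2=1.276$. For $c<1.45$, condition \eqref{star} is still exact, but we do not have a closed form for it.

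\subsection{The algorithm of Wei and Neely}
The algorithm of \cite{WN} keeps a virtual queue with $Q[0]=0$ and $Q[f+1]=\max\{Q[f]+A[f],0\}$, where $A[f]=(\beta-P_1)(X[f]-T[f])$. In each frame it uses a frame policy that minimizes the expectation of $VT[f]+Q[f]A[f]$. Lemma 2 of \cite{WN} bounds $Q[f]$ by a constant on every sample path, which gives \eqref{reqP}. Let $C_0=(\beta B)^2/2$.

\begin{theorem}\label{thm_WN}
On every link and for every fixed length sequence, the algorithm of \cite{WN} satisfies
\[\mathbb{E}\sum_{f<F}T[f]\leq2\,\OPT_F+C_0F/V,\]
and it achieves the pair $(1,2)$ by taking $V$ large. For every $c\in[1,2)$, there is a link on which $(1,c)$ is not achievable.
\end{theorem}
\begin{IEEEproof}
As in \cite{WN}, we have $\frac12(Q[f+1]^2-Q[f]^2)\leq C_0+Q[f]A[f]$. Summing over frames gives
\[V\,\mathbb{E}\sum_{f<F}T[f]\leq C_0F+\sum_{f<F}\expect{VT[f]+Q[f]A[f]}.\]
For i.i.d. lengths, comparison with the optimal stationary policy bounds each term of the last sum by $V\theta^*(\nu)$. This is the argument of \cite{WN}, and it gives \eqref{reqS} with $\rho=1$ and $\eta=C_0/V$.

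For fixed lengths, compare in frame $f$ with the optimal stationary policy for the constant length $L[f]$. If $\theta_f$ is the delay of that policy, term $f$ is at most $V\theta_f$. Let $(d_f,e_f)_{f<F}$ attain $\OPT_F$. By \eqref{theta} and feasibility,
\[\sum_{f<F}\theta_f\leq\sum_{f<F}(d_f+e_f)\leq2\,\OPT_F.\]
The last statement is Theorem \ref{thm_curve}(a) with $\rho=1$.
\end{IEEEproof}

\appendices
\section{Verification of \eqref{star} for Theorem \ref{thm_curve}}\label{app}
Write $\kappa=c-1>0$.

\begin{lemma}\label{lem_cert}
Condition \eqref{star} holds if there is a function $H:[0,1/\kappa]\to[0,\infty)$ with $H(0)\leq\kappa$ such that, for all $\sigma\in[0,1/\kappa]$,
\begin{equation}\label{H1}
(1+s)H(\sigma)\geq(s-\sigma)(1-(\rho-1)s)
\end{equation}
whenever $s>\sigma$, and
\begin{equation}\label{H2}
(1+s)H(\sigma)\geq sH(s)+(s-\sigma)(1-\kappa s)
\end{equation}
whenever $\sigma<s\leq1/\kappa$.
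\end{lemma}
\begin{IEEEproof}
We show by induction on $i$ that $z_i-\sigma b_i\leq H(\sigma)m_i$ for all $\sigma\in[0,1/\kappa]$. Taking $\sigma=0$ then gives \eqref{star}. The case $i=0$ is clear.

Let $s=s_i$. If $b_i=b_{i-1}$ or $s\leq\sigma$, the left side does not increase at step $i$ and the right side does not decrease. Otherwise $b_i=m_i-c_im_{i-1}>0$, and
\[\frac{m_{i-1}}{m_i}=\frac{s}{1+s},\qquad\frac{b_i}{m_i}=\frac{1-(c_i-1)s}{1+s}.\]
Moreover,
\[z_i-\sigma b_i=(z_{i-1}-sb_{i-1})+(s-\sigma)b_i.\]
For $i=1$, the first term vanishes and \eqref{H1} applies. For $i\geq2$, positivity of $b_i$ gives $s<1/\kappa$. The first term is then at most $H(s)m_{i-1}$, and \eqref{H2} applies.
\end{IEEEproof}

Let $x^+=\max\{x,0\}$ and define
\[h(\rho,\sigma)=\sup_{s>0}\frac{(s-\sigma)^+(1-(\rho-1)s)^+}{1+s}.\]
Condition \eqref{H1} holds if $H(\sigma)\geq h(\rho,\sigma)$. The function $h$ is nonincreasing in both arguments and convex in $\sigma$. With $v=1+s$, the fraction without positive parts equals
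\[\rho+(\rho-1)(1+\sigma)-(\rho-1)v-\rho(1+\sigma)/v.\]
The inequality of arithmetic and geometric means therefore gives
\[h(\rho,\sigma)\leq\big(\sqrt\rho-\sqrt{(\rho-1)(1+\sigma)}\big)^2.\]
In particular, \eqref{curve} implies $h(\rho,0)\leq\kappa$. We now treat three cases.
\begin{enumerate}
\item \emph{$\kappa\geq1/2$ and \eqref{curve} holds.} Take $H\equiv\kappa$. Then \eqref{H1} holds, and \eqref{H2} follows from $s(1-\kappa s)\leq1/(4\kappa)\leq\kappa$.

\item \emph{$0.45\leq\kappa<1/2$ and \eqref{curve} holds.} Take
\[H(\sigma)=\kappa-\left(\frac1{4\kappa}-\kappa\right)\sigma.\]
Then $H(1/\kappa)=1+\kappa-1/(4\kappa^2)>0.215$, so $H\geq0$. Inequality \eqref{curve} forces $\rho>9/8$. Hence
\[h(\rho,1/\kappa)\leq h(9/8,2)\leq(3-\sqrt3)^2/8<0.202.\]
Thus $H\geq h(\rho,\cdot)$ at both endpoints, and by convexity on the whole interval. Inequality \eqref{H2} is affine in $\sigma$, so it suffices to check $\sigma=s$ and $\sigma=0$. At these points it reads $H(s)\geq0$ and $(s-2\kappa)^2/(4\kappa)\geq0$.

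\item \emph{$\rho=c=1.39$.} Take $H(\sigma)=\kappa(1-\kappa\sigma)^2$. Here \eqref{H1} is trivial for $s\geq1/\kappa$ and otherwise follows from \eqref{H2}. To prove \eqref{H2}, put $y=1-\kappa\sigma\in(0,1]$ and $w=(1-\kappa s)/y\in[0,1)$. After multiplication by $\kappa/y^2$, it becomes
\[\kappa^2+\kappa^2s(1-w^2)\geq w(1-w).\]
Since $\kappa s=1-wy\geq1-w$, it is enough that
\begin{align*}
q(w)&\triangleq\kappa^2+\kappa(1-w)(1-w^2)-w(1-w)\\
&=0.5421-1.39w+0.61w^2+0.39w^3
\end{align*}
be nonnegative on $[0,1]$. We have $q(0.69)>0.0015$, $|q'(0.69)|<0.009$, and $q''\geq1.22$ on $[0,1]$. Therefore $q\geq0.0015-0.009^2/2.44>0$.
\end{enumerate}
In each case Lemma \ref{lem_cert} gives \eqref{star}.

\end{document}
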